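# Sharp Bounds on the Number of Steps in Interval Continuation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case number of steps of an interval step control grows with the number $n$ of equations. We consider well-conditioned arcs of systems with $m\ge2$ bounded derivatives, and tests which enclose a preconditioned Jacobian matrix entrywise in a regular interval matrix. A step is charged one unit for each independent matrix in its preconditioner and one for each in its corrector basis, the coordinate basis being free. It is charged one more unless the enclosure is an H-matrix, as it is in the Gauss–Seidel and Krawczyk tests. For fixed $q$ and $m$, we show that (i) with $q$ units per step, order $n^{1/(2q)}$ steps are necessary on a polynomial system, for all predictors and boxes; (ii) on another system, order $n^{1/(2m-2)}$ units are necessary in total, however they are distributed; and (iii) given exact ranges and accurate predictors, a step control with at most $q$ units per step attains the larger of these two orders.

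## 1. MOTIVATION AND INTRODUCTION

Background on predictor-corrector methods can be found in [1], and on interval linear systems in [13]. The task is to follow an arc $\Gamma$ in

$$\{Z\in\mathbf R^{n+1}\mid H(Z)=0\},\qquad H:\mathbf R^{n+1}\to\mathbf R^n. \tag{1.1}$$

Kearfott [7] (see also [8]) gave a rigorous way to choose the steplength $\delta$. The corrector manifolds are parametrized as $r(\tau,X)$, $0\le\tau\le\delta$. The preconditioned Jacobian matrices of $X\mapsto H(r(\tau,X))$ are enclosed in a single interval matrix. The step is accepted if an interval Gauss–Seidel sweep maps a box into its interior.

One aim of [7] was to handle larger $n$ than subdivision methods can. However, on Brown's function with the tangent predictor, the method takes 76 steps for $n=2$ and 4854 for $n=10$, while a heuristic control takes 117 and 120. Better preconditioning and better interval evaluation are suggested there as remedies. We ask how much dependence on $n$ such remedies can remove.

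Several of them have since been developed. Martin, Goldsztejn, Granvilliers and Jermann [12] use parallelotopes. Duff and Lee [3] and Guillemot and Lairez [6] combine the Krawczyk test with moving boxes. Skalna and Hladík [16] precondition parametric linear systems on both sides, and Lee [11] uses preconditioners which are polynomials in the parameter. For Krawczyk tracking, Lee [10] bounds the number of steps from above by a weighted path length. The closest lower bound we know is Example 2 of [11]. It is a system of two equations on which constant preconditioners in fixed coordinates need more than $K^2/4$ steps, where $K$ is a large coefficient.

In this paper, the conditioning and the derivatives stay bounded and only $n$ grows. We measure the freedom used in a step by an integer $q$, its *budget*. For systems with $m$ bounded derivatives, the worst-case number of steps of budget at most $q$ has order

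$$n^{1/(2\min\{q,\,m-1\})}. \tag{1.2}$$

The lower bound allows arbitrary predictors, boxes and bases. It also allows any method of verifying regularity, at a charge of one unit. The upper bound assumes exact ranges and accurate predictors. In particular, if only a Lipschitz bound on the Jacobian matrix is available, which is the generality claimed in [7], then order $\sqrt n$ steps are necessary for every fixed budget. The algorithm implemented in [7] can need order $n^{3/2}$.

The proof has two main ingredients. The first is a structure theorem for regular interval matrices. The usual spectral radius criterion cannot replace it, since that criterion can underestimate the distance to singularity by a factor of order $n$ [14]. The second is a symmetry which controls bases of arbitrarily bad condition.

We also borrow several ideas. Comparing sparse plus low rank matrices with generic ones goes back to Valiant [18], and using random matrices to defeat all changes of basis to Gluskin [5]. Our diagonal scaling is a variant of Forster's [4], and Lemma 3.1 is an estimate of the kind treated in [19].

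Section 2 defines steps and budgets. Section 3 contains the underlying estimate, and Section 4 the systems which give the lower bounds. Section 5 gives a matching step control, and Section 6 our conclusions.

## 2. THE STEP MODEL

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or a tuple of matrices. Positive constants $c,C$ may change from line to line and depend only on their subscripts.

Interval matrices are in boldface. One is *regular* if all its members are nonsingular. Its *comparison matrix* has the smallest absolute values on the diagonal and the negatives of the largest absolute values elsewhere. If this is a nonsingular M-matrix, the interval matrix is an *H-matrix*, and is then regular [13].

We write $Z=(x,t)$ and fix $m\ge2$.

**ASSUMPTION 2.1.** *The arc is $\Gamma=\{(x(t),t)\mid 0\le t\le1\}$, and $\|H_x^{-1}\|\le2$ on $\Gamma$. Within distance $1$ of $\Gamma$, the map $H$ is $C^m$ and $\|H^{(i)}\|\le2$ for $1\le i\le m$.*

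Such an arc presents no intrinsic difficulty. Let $(x_0,t_0)\in\Gamma$ and $0\le\tau\le1/100$. The map

$$X\mapsto X-H_x(x_0,t_0)^{-1}H(x_0+X,t_0+\tau)$$

has Lipschitz constant at most $0.44$ on the ball $\|X\|\le0.1$, and it moves $0$ by at most $0.04$. Thus 100 applications of the contraction mapping theorem verify $\Gamma$, for every $n$.

**DEFINITION 2.2.** *A **step** consists of a subarc of $\Gamma$, an $n\times n$ matrix $P(Z)$ and an $(n+1)\times n$ matrix $W(Z)$ for each $Z$ on that subarc, and a regular interval matrix $\mathbf A$ such that*

$$P(Z)H'(Z)W(Z)\in\mathbf A\quad\text{for every $Z$ on the subarc.}\tag{2.1}$$

*Its **budget** is $q_P+q_W+q_A$, where*

1. *$q_P$ is the dimension of the linear span of the matrices $P(Z)$;*
2. *$q_W=0$ if $W(Z)$ is always $\binom I0$, and otherwise $q_W$ is the dimension of the span of the $W(Z)$;*
3. *$q_A=0$ if $\mathbf A$ is an H-matrix, and otherwise $q_A=1$.*

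Here $P$ is the preconditioner and $W=\partial r/\partial X$ is the corrector basis. A polynomial preconditioner of degree $d$ has $q_P\le d+1$. Some charge is necessary, since $P=(H'W)^{-1}$ would cover $\Gamma$ in one step.

The definition asks only for an enclosure along the arc itself. Lower bounds therefore hold for every predictor, every box and every interval extension.

A successful Gauss–Seidel test has $q_A=0$. To see this, split the comparison matrix into diagonal and triangular parts as $D-L-U$. Let $w$ and $\bar w$ be the vectors of widths before and after the sweep. Then $(D-L)\bar w\ge Uw$, and inclusion in the interior gives $\bar w<w$. Hence $(D-L)^{-1}Uw<w$, so this regular splitting converges and $D-L-U$ is a nonsingular M-matrix. A successful Krawczyk test gives $|I-\mathbf A|w<w$, with the same conclusion.

In particular, the steps of [7] with hyperplane correctors have budget at most 2.

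## 3. THE UNDERLYING ESTIMATE

### 3.1 Known tools.

We use three published results.

**(G)** *Gaussian estimates* [9], [15]. If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\Pr(f(g)\le \mathbb Ef(g)-u)\le \exp(-u^2/2L^2)$. For jointly Gaussian centered variables $y_i$, we have $\Pr(\max|y_i|\le b)\ge\prod\Pr(|y_i|\le b)$. A standard Gaussian $n\times n$ matrix has expected norm at most $2\sqrt n$.

**(R)** *Restricted invertibility* [17, Theorem 2]. Let $v_1,\dots,v_s\in\mathbf R^r$ satisfy $\sum v_iv_i^T=I$, and let $0<\theta<1$. Then some $\lfloor\theta^2r\rfloor$ of these vectors have a Gram matrix with least eigenvalue at least $(1-\theta)^2r/s$.

We apply (R) with $\theta^2=1-\epsilon$ to the rows of a matrix of leading left singular vectors. This gives the following form. If an $s\times s$ matrix has at least $s/2$ singular values $\ge\sigma$, then some set of at least $(1-\epsilon)s/2-1$ of its rows forms a matrix with all singular values $\ge\epsilon\sigma/3$.

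**(S)** *Sign conditions* [2]. Let $V\subset\mathbf R^l$ be a real algebraic set of dimension at most $e$, defined by equations of degree at most $d$. A family of $p$ polynomials of degree at most $d$ takes at most $\sum_{j\le e}\binom pj4^jd(2d-1)^{l-1}$ sign patterns on $V$.

We identify $k$-tuples of $n\times n$ matrices with points of $\mathbf R^s$, where $s=kn^2$. Call a subset of $\mathbf R^s$ *$e$-thin* if it is a union of at most $8^s$ sets $f(V)$ of the following kind. The set $V$ is real algebraic, has dimension at most $e$ and lies in a space of at most $3s$ variables, and both its equations and the polynomial map $f$ have degree at most 5. Affine maps of $\mathbf R^s$ preserve this property.

**LEMMA 3.1.** *Let $\mathcal V$ be $e$-thin, with $e\le s$. Let $G_1,\dots,G_k$ be independent and uniformly distributed in $\{G\mid \|G\|\le a\}$, and put $R=a\sqrt{kn}$. For $0<\eta\le R$, the probability that $(G_1,\dots,G_k)$ is within Frobenius distance $\eta$ of $\mathcal V$ is at most $C^s(\eta/R)^{s-e}$.*

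PROOF OF LEMMA 3.1: Only points of $\mathcal V$ in the ball of radius $2R$ matter. A ball of radius $\rho$ in $\mathbf R^s$ has volume at most $(5\rho/\sqrt s)^s$. Hence our ball meets at most $15^s$ cubes of a grid of side $R/\sqrt s$.

Divide each cube into $\ell^s$ equal cells, where $\ell=\lceil R/\eta\rceil$. The cells have diameter at most $\eta$ and are cut out by at most $2s\ell$ hyperplanes. Compose the equations of these hyperplanes with $f$ and apply (S). Since

$$\sum_{j\le e}\binom{2s\ell}{j}4^j\le \ell^e\exp(8s),$$

at most $C^s\ell^e$ cells cover the part of $f(V)$ in the cube. The tuples in question therefore lie in $C^s(R/\eta)^e$ balls of radius $2\eta$. Their volume is at most $(CR/\sqrt s)^s(\eta/R)^{s-e}$.

By (G), a Gaussian matrix has norm at most $4\sqrt n$ with probability at least $1/2$. Its density is at most $(2\pi)^{-n^2/2}$, so $\{\|G\|\le 4\sqrt n\}$ has volume at least 1. Thus our sample space has volume at least $(a/4\sqrt n)^s=(R/4\sqrt s)^s$. Dividing gives the result. ■

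### 3.2 The structure of a regular interval matrix.

The next theorem says that two members of a regular interval matrix differ very little, apart from a sparse term and a term of low rank. The constant $C_\epsilon$ below should be compared with $\|I\|_F=\sqrt n$.

**THEOREM 3.2.** *Let $0<\epsilon<1/2$ and $n\ge n_\epsilon$. If $A$ and $A'$ belong to a regular $n\times n$ interval matrix, then*

$$A=(A'+S+L)(I+DED^{-1}),\tag{3.1}$$

*where $S$ has at most $\epsilon n$ nonzero entries in each row, $\operatorname{rank}L\le3\epsilon n$, $D$ is positive diagonal, $\|E\|\le1/2$ and $\|E\|_F\le C_\epsilon$.*

PROOF OF THEOREM 3.2: Regularity survives a small enlargement of the intervals. Hence there are numbers $\Delta_{ij}>|a'_{ij}-a_{ij}|$ and signs $\zeta_{ij}$ such that

$$(a_{ij}+\theta_{ij}\zeta_{ij}\Delta_{ij})\ \text{ is nonsingular whenever all }\theta_{ij}\in[0,1].\tag{3.2}$$

The statement is invariant under positive scalings of rows and columns. We first choose these scalings. Write $D_u=\operatorname{diag}(u)$.

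Given a positive vector $u$, put $v_j=\exp(y_j/2)$ and $\tilde A=D_u^{-1}AD_v$, and consider

$$\varphi(y)=\log\det(I+\tilde A^T\tilde A)-(1-\epsilon)\sum_jy_j .$$

The determinant equals $\sum_{\mathcal J}\mu_{\mathcal J}\exp(\sum_{j\in\mathcal J}y_j)$. Here $\mathcal J$ runs over all subsets of indices, and the $\mu_{\mathcal J}>0$ are the principal minors of $A^TD_u^{-2}A$. Consequently $\varphi(y)\ge\text{const}+\epsilon\|y\|_1$.

The Hessian of $\varphi$ is the covariance matrix of a distribution of full support on $\{0,1\}^n$, so it is positive definite. Thus $\varphi$ has a unique minimizer, and the corresponding $v=v(u)$ is continuous in $u$. The vanishing of the gradient says that every diagonal entry of $(I+\tilde A^T\tilde A)^{-1}$ equals $\epsilon$.

Let $\ell=\lceil\epsilon n\rceil$, and let $\psi_i(u)$ be the $\ell$-th largest of the numbers $\Delta_{ij}v_j(u)$, $1\le j\le n$. All ratios $\psi_i/\psi_{i'}$ are at most $\max\Delta_{ij}/\min\Delta_{ij}$. The positive vectors with sum 1 which obey this bound on ratios form a compact convex set. Brouwer's theorem, applied to $u\mapsto\psi(u)/\sum_i\psi_i(u)$, gives $u$ and $\lambda>0$ with $\psi(u)=(\lambda/n)u$.

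After scaling by this $u$ and $v(u)$, we may therefore assume that

- (a) $\Sigma=(I+A^TA)^{-1}$ has all diagonal entries equal to $\epsilon$;
- (b) the $\ell$-th largest entry in each row of $\Delta$ equals $\lambda/n$.

We next show that $\lambda\le C_\epsilon$. Let $x=\Sigma^{1/2}g$, with $g$ standard Gaussian. Let $\mathcal J_i$ index the $\ell$ largest entries in row $i$ of $\Delta$, and put

$$f_i^\pm=\sum_{j\in\mathcal J_i}\max\{0,\pm\zeta_{ij}x_j\}.$$

By (a), $\mathbb Ef_i^\pm=\ell\sqrt{\epsilon/2\pi}\ge\ell\sqrt\epsilon/3$. Since $\|\Sigma\|\le1$, each $f_i^\pm$ is a $\sqrt\ell$-Lipschitz function of $g$. By (G), all $2n$ of them exceed $\ell\sqrt\epsilon/6$, except with probability at most $2n\exp(-\epsilon^2n/72)$.

Also $\|A\Sigma^{1/2}\|\le1$, so the entries of $Ax$ have variance at most 1. By (G), there is a number $b$, depending only on $\epsilon$, with

$$\Pr(\|Ax\|_\infty\le b)\ge\exp(-\epsilon^2n/100).$$

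For large $n$, some $x$ satisfies both requirements, and this $x$ is nonzero. By (b), as the $\theta_{ij}$ vary, the sum $\sum_j\theta_{ij}\zeta_{ij}\Delta_{ij}x_j$ takes every value of modulus at most $\lambda\epsilon^{3/2}/6$. If this bound were at least $b$, we could cancel $(Ax)_i$ in every row, contrary to (3.2). Hence $\lambda<6b\epsilon^{-3/2}$.

Finally, (b) gives $A-A'=S+R$, where $S$ is sparse as required and $|R_{ij}|\le\lambda/n$. In particular $\|R\|_F\le\lambda$. Since $\operatorname{tr}\Sigma=\epsilon n$, at most $2\epsilon n$ singular values of $A$ are $\le1$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding left singular vectors. Then $F_0=A^{-1}(I-\Pi)R$ satisfies $\|F_0\|_F\le\lambda$.

Obtain $F$ from $F_0$ by replacing the singular values above $1/3$ with zero. There are at most $9\lambda^2$ of these, and $9\lambda^2\le\epsilon n$ for large $n$. Thus $L=\Pi R+A(F_0-F)$ has rank at most $3\epsilon n$, and

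$$A(I-F)=A'+S+L.$$

Put $E=(I-F)^{-1}-I$. Then $\|E\|\le1/2$ and $\|E\|_F\le3\lambda/2$. Undoing the scalings gives (3.1) with $D=D_v$. ■

### 3.3 The Jacobian matrices within one step.

We will need to measure a tuple $X=(X_1,\dots,X_k)$ in more than one coordinate system. For a nonsingular $k\times k$ matrix $\Lambda$, let $\Lambda X$ be the tuple with components $\sum_j\Lambda_{ij}X_j$. Given nonzero weights $w_1,\dots,w_k$, put

$$J=\Lambda^{-T}\operatorname{diag}(w)\Lambda^{-1},\qquad \kappa=\big(\|J^{-1}\|\max_j|w_j|\big)^{1/2}.\tag{3.3}$$

**THEOREM 3.3.** *Let $0<\epsilon\le1/32$, $q\le k\le n$ and $n\ge n_\epsilon$. Put $s=kn^2$, and suppose that*

$$e=qn^2+(\tfrac12+8\epsilon)s\le s.$$

*There is an $e$-thin set $\mathcal V$, depending only on $n,k,q,\epsilon$, with the following property. Suppose a step of budget at most $q$ contains points at which $H'$ equals $[M_1,0],\dots,[M_k,0]$. Then, for any $\Lambda$ and $w$, there is a tuple $X$ with*

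$$\|\Lambda X\|_F\le C_\epsilon\kappa\sqrt k\qquad\text{and}\qquad\big(M_j(I+X_j)\big)_{j=1}^k\in\mathcal V .$$

PROOF OF THEOREM 3.3: Let $P_j$ be the preconditioner at the $j$-th point, and let $Q_j$ be the upper $n\times n$ block of $W$ there. Then $P_jM_jQ_j\in\mathbf A$, so all three factors are nonsingular.

Fix $A'\in\mathbf A$. If $q_A=0$, first enlarge the off-diagonal intervals so that they contain 0, and take $A'$ diagonal. The enlargement does not change the comparison matrix. Theorem 3.2 gives

$$P_jM_jQ_j=B_jD_j(I+E_j)D_j^{-1},\qquad B_j=A'+S_j+L_j.\tag{3.4}$$

Put $U_j=Q_jD_j$. We have no bound on the condition numbers of these matrices, and we use a symmetry instead. Define a linear map $\Psi$ on $\mathbf R^s$ by

$$\Psi(\Lambda X)=(U_j^{-1}X_jU_j)_{j=1}^k.$$

The bilinear form $\sum_jw_j\operatorname{tr}(X_jY_j)$ is invariant under these conjugations. Its matrix $K$ in the entries of $X$ and $Y$ has norm $\max|w_j|$. Its matrix $K'$ in the entries of $\Lambda X$ and $\Lambda Y$ is the Kronecker product of $J$ with a permutation matrix. Invariance says that $\Psi^TK\Psi=K'$, that is,

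$$\Psi^{-1}=K'^{-1}\Psi^TK.$$

The singular values $\sigma_1\ge\dots\ge\sigma_s$ of $\Psi$ therefore satisfy $1/\sigma_{s+1-i}\le\kappa^2\sigma_i$. Taking $i=\lceil s/2\rceil$ shows that at least half of them are $\ge1/\kappa$.

Let $\Psi_1$ be $\Psi$ followed by left multiplication of each component $j$ by $I+E_j$. At least half of the singular values of $\Psi_1$ are $\ge1/(2\kappa)$. By (R), there is a set $\Omega$ of at least $(1-\epsilon)s/2-1$ coordinates whose rows in $\Psi_1$ have least singular value at least $\epsilon/(6\kappa)$. We can therefore choose $X$ so that $E+\Psi_1(\Lambda X)$ vanishes on $\Omega$, with

$$\|\Lambda X\|_F\le 6\kappa\|E\|_F/\epsilon\le C_\epsilon\kappa\sqrt k .$$

Set $T_j=D_j(E+\Psi_1(\Lambda X))_jD_j^{-1}$. The tuple $T$ also vanishes on $\Omega$. Multiplying (3.4) on the right by $I+Q_j^{-1}X_jQ_j$ gives

$$M_j(I+X_j)=P_j^{-1}(A'+S_j+L_j)(I+T_j)Q_j^{-1}.\tag{3.5}$$

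Let $\mathcal V$ consist of all tuples having the form on the right of (3.5). It remains to show that $\mathcal V$ is $e$-thin.

Fix $(q_P,q_W,q_A)$, the set $\Omega$, and the supports of the $S_j$. There are at most $8^s$ choices. The free parameters are then as follows.

- Spanning matrices for the $P_j$ and the $Q_j$, together with $A'$, account for at most $qn^2+n$.
- The coefficients of the $P_j$ and $Q_j$ in these spanning matrices account for at most $kq$.
- The entries of the $S_j$ account for at most $\epsilon s$.
- Factorizations of the $L_j$ with inner dimension $\lfloor3\epsilon n\rfloor$ account for at most $6\epsilon s$.
- The entries of $T$ account for at most $(1+\epsilon)s/2+1$.

For $n\ge6/\epsilon$, the total is at most $e$. Adjoin the entries of the $P_j^{-1}$ and $Q_j^{-1}$ as at most $2s$ further variables, defined by equations of degree at most 3. They are determined by the free parameters, so the resulting algebraic set has dimension at most $e$. On this set, (3.5) is a polynomial map of degree at most 5. ■

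## 4. SPECIFIC SYSTEMS

In each example, $\Gamma$ is the segment $x=0$, $0\le t\le1$.

### 4.1 A polynomial system.

**THEOREM 4.1.** *For each $q\ge1$ and all sufficiently large $n$, there is a matrix polynomial $M(t)$ of degree at most $2q$ with the following properties. The system $H(x,t)=M(t)x$ satisfies Assumption 2.1 for every $m$. Any covering of $\Gamma$ by steps of budget at most $q$ has at least $c_qn^{1/(2q)}$ steps.*

PROOF OF THEOREM 4.1: Let $k=2q+1$ and

$$M(t)=I+\sum_{i=0}^{k-1}t^iG_i,$$

where the $G_i$ are independent and uniform in $\{\|G\|\le a\}$. Choose $a>0$, depending only on $q$, so small that Assumption 2.1 always holds. On $\Gamma$ we have $H'=[M(t),0]$.

Place nodes at the multiples of $1/N$ in $[0,1]$, and fix $k$ consecutive nodes $t_1,\dots,t_k$. Let $\Lambda$ be the inverse Vandermonde matrix, so that $\Lambda X$ lists the coefficients of the polynomial $X(t)$ of degree less than $k$ with $X(t_j)=X_j$. Take

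$$w_j=\prod_{i\ne j}(t_j-t_i)^{-1},\qquad\text{so that }|w_j|\le N^{2q}.$$

For $0\le\alpha,\beta<k$, the entry $J_{\alpha\beta}=\sum_jw_jt_j^{\alpha+\beta}$ is the divided difference of $t^{\alpha+\beta}$ at these nodes. It is 0 if $\alpha+\beta<k-1$, is 1 if $\alpha+\beta=k-1$, and is bounded by $C_q$ in all cases. Hence $\|J^{-1}\|\le C_q$, and

$$\kappa\le C_qN^q.$$

Apply Theorem 3.3 with $\epsilon=1/(32k)$, for which $s-e=n^2/4$. Suppose that one step of budget at most $q$ contains these nodes, and let $X$ be the resulting tuple. The polynomial interpolating the matrices $M(t_j)X_j$ is the remainder of $M(t)X(t)$ modulo $\prod_j(t-t_j)$. Its coefficients have Frobenius norm at most $C_q\|\Lambda X\|_F\le C_qN^q$. Thus $(G_0,\dots,G_{k-1})$ is within $C_qN^q$ of a fixed translate of $\Lambda\mathcal V$.

Let $N=\lfloor\gamma n^{1/(2q)}\rfloor$. For small $\gamma$, Lemma 3.1 bounds the probability of this event by

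$$C^{kn^2}\big(C_qN^q/\sqrt n\big)^{n^2/4}\le C^{kn^2}(C_q\gamma^q)^{n^2/4}.$$

This is at most $2^{-n^2}$ for a suitable $\gamma$ depending only on $q$.

There are at most $N$ sets of $k$ consecutive nodes. Hence, for some choice of the $G_i$, no step of budget at most $q$ contains more than $2q$ nodes. At least $(N+1)/(2q)$ steps are then required. ■

The theorem also covers the complex tests of [3], [6] and [11] in the given affine coordinates. On this system the Jacobian matrix in $x$ is $M(t)$ at every point. Those tests bound $|I-P(t)M(t)|$ entrywise by a matrix of spectral radius less than 1, and the same bound holds with $P$ replaced by its real part.

### 4.2 Systems with finitely many bounded derivatives.

When only $m$ derivatives are bounded, larger budgets eventually stop helping.

**THEOREM 4.2.** *For each $m\ge2$ and all sufficiently large $n$, there is an $H$ satisfying Assumption 2.1 such that, in any covering of $\Gamma$ by steps, the budgets add up to at least $c_mn^{1/(2m-2)}$.*

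PROOF OF THEOREM 4.2: Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 near 0 and to 0 on $[1/4,\infty)$. Put $Z_j=(0,j/N)$ and

$$H(Z)=x+\sum_{j=0}^N\chi\big(N^2\|Z-Z_j\|^2\big)G_jx .$$

Here the $G_j$ are independent and uniform in $\{\|G\|\le\mu/\sqrt n\}$, and $\mu$ is an absolute constant chosen below.

The supports of the summands have disjoint interiors. For $1\le i\le m$, the $i$-th derivative of the sum has norm at most $C_m\mu N^{i-1}/\sqrt n$. Assumption 2.1 therefore holds with $N=\lfloor c_mn^{1/(2m-2)}\rfloor$, once $c_m$ is small enough in terms of $m$ and $\mu$. Also $H'(Z_j)=[I+G_j,0]$.

Fix $q$ with $k=8q\le N+1$, and fix $k$ consecutive nodes. Apply Theorem 3.3 with $\epsilon=1/64$, $\Lambda=I$ and all $w_j=1$. Then $\kappa=1$ and $e=3s/4$. If a step of budget at most $q$ contains these nodes, the corresponding tuple of matrices $G_j$ is within $C\sqrt k$ of a fixed translate of $\mathcal V$.

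In Lemma 3.1 we now have $R=\mu\sqrt k$. The probability of this event is thus at most $C^s(C/\mu)^{s/4}$, which is at most $2^{-n^2}$ for a large absolute constant $\mu$.

There are at most $(N+1)^2$ choices of $q$ and the nodes. Hence we can choose the $G_j$ so that, for every $q$, each step of budget $q$ contains fewer than $8q$ nodes. The budgets in a covering then add up to more than $(N+1)/8$. ■

### 4.3 The original algorithm.

Algorithm 3.1 of [7] uses an orthonormal corrector basis and a cube of half-width $\rho\ge\min\{\delta,1\}$. It evaluates $H'$ over the interval hull of the resulting region. These choices have an additional cost.

**THEOREM 4.3.** *For all sufficiently large $n$, there is a quadratic $H$, satisfying Assumption 2.1 for every $m$, on which that algorithm accepts only steps with $\delta\le Cn^{-3/2}$.*

PROOF OF THEOREM 4.3: Put

$$H_i(x,t)=x_i+an^{-1/2}\sum_{j\le n/2<l}\xi_{ijl}x_jx_l,\qquad \xi_{ijl}=\pm1.$$

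Hoeffding's inequality and a union bound over nets of three unit spheres give signs for which the trilinear form $\xi$ has norm at most $C\sqrt n$. Assumption 2.1 then holds for a small absolute constant $a$.

Along $\Gamma$, all three predictor directions in [7] equal the last coordinate vector. The rows of an orthogonal matrix have $\ell_1$ norm at least 1, so the hull over which $H'$ is evaluated contains the cube $\|x\|_\infty\le\rho$.

On that cube, each entry of $H_x-I$ takes every value of modulus at most $a\rho\sqrt n/3$. If this bound is at least $1/n$, the enclosure of $H_x$ contains the singular matrix $I-\mathbf 1\mathbf 1^T/n$. Interval multiplication by the basis and the preconditioner then also gives an enclosure with a singular member. Acceptance therefore requires $\rho<3/(an^{3/2})$. ■

## 5. A STEP CONTROL WHICH ATTAINS THE BOUNDS

It suffices to spend the whole budget on the preconditioner, provided the box is shaped to fit the errors. Fix $1\le\nu\le m-1$ and a small constant $\gamma$. We work in exact arithmetic, and constants in this section may depend on $m$ but not on $\gamma$.

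**ALGORITHM 5.1.** *(One step from $(x(t_0),t_0)$.)*

1. Put $\delta=\gamma n^{-1/(2\nu)}$. Below, $\tau$ ranges over $[0,\min\{\delta,1-t_0\}]$.
2. Choose a polynomial predictor $p$ with $p(0)=x(t_0)$ and $\|p'(\tau)-x'(t_0+\tau)\|\le C\delta^{2\nu-1}$.
3. Let $M(\tau)=H_x(x(t_0+\tau),t_0+\tau)$, and let $P(\tau)$ be the Taylor polynomial of degree $\nu-1$ of $M(\tau)^{-1}$.
4. Put $F(\tau,X)=P(\tau)H(p(\tau)+X,t_0+\tau)$. With entrywise maxima, set
$$b=\max_\tau|F(\tau,0)|,\qquad \Delta=\max_\tau|P(\tau)M(\tau)-I|+\frac{\mathbf 1\mathbf 1^T}{4n}.$$
5. Put $\rho=(I-\Delta)^{-1}(b+\delta^{2\nu}n^{-1/2}\mathbf 1)$. Apply the Gauss–Seidel or Krawczyk test to $F$ on the box $|X|\le\rho$, with center 0.

If $m\ge2\nu$, the Taylor polynomial of degree $2\nu-1$ serves in Step 2. In particular, the tangent predictor suffices for $\nu=1$. Otherwise, a suitable $p$ exists by the Weierstrass theorem.

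**THEOREM 5.2.** *Suppose Assumption 2.1 holds and the test uses the exact entrywise ranges of $F(\tau,0)$ and $F_X(\tau,X)$. For a suitable $\gamma$ depending only on $m$, the test in Algorithm 5.1 always succeeds. Hence $C_mn^{1/(2\nu)}$ steps of budget at most $\nu$ verify $\Gamma$.*

PROOF OF THEOREM 5.2: Implicit differentiation bounds the derivatives of $x$ through order $m$. It likewise bounds those of $M$ and $M^{-1}$ through order $m-1$. Hence $P$ and $P'$ are bounded, and

$$\|\partial_\tau F(\tau,0)\|\le C\delta^{2\nu-1},\qquad\|(PM)'(\tau)\|\le C\delta^{\nu-1}.$$

Both $F(\tau,0)$ and $P(\tau)M(\tau)-I$ vanish at $\tau=0$. Bound each entrywise maximum by the integral of the absolute value of the derivative, and apply Minkowski's inequality. This gives

$$\|b\|\le C\delta^{2\nu},\qquad\big\|\max_\tau|PM-I|\big\|_F\le C\sqrt n\,\delta^\nu=C\gamma^\nu.$$

For small $\gamma$, we obtain $\|\Delta\|\le1/2$, $\rho>0$ and $\|\rho\|\le C\delta^{2\nu}$.

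On the box, $F_X(\tau,X)$ differs from $P(\tau)M(\tau)$ in norm by at most $C\delta^{2\nu}=C\gamma^{2\nu}/n$. For small $\gamma$, this is at most $1/(4n)$. Thus $|F_X-I|\le\Delta$ on the box.

By construction, $b+\Delta\rho<\rho$, which is the Krawczyk inclusion. It also gives

$$\Big(b_i+\sum_{j\ne i}\Delta_{ij}\rho_j\Big)\Big/(1-\Delta_{ii})<\rho_i,$$

which is the Gauss–Seidel inclusion. The unique zero in the box depends continuously on $\tau$ and starts on $\Gamma$, so it follows $\Gamma$. Finally, $q_P\le\nu$ and $q_W=q_A=0$. ■

## 6. SUMMARY AND CONCLUSIONS

Theorems 4.1 and 4.2, together with Theorem 5.2 for $\nu=\min\{q,m-1\}$, establish the order (1.2). Table 1 lists the consequences for polynomial systems.

**Table 1.** Steps required on the systems of Theorem 4.1.

| Corrector basis | Preconditioner | Test | Budget | Lower bound |
|---|---|---|---|---|
| coordinate axes | constant | Gauss–Seidel or Krawczyk | 1 | $cn^{1/2}$ |
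| any constant basis | constant | Gauss–Seidel or Krawczyk | 2 | $cn^{1/4}$ |
| any constant basis | constant | any test of regularity | 3 | $cn^{1/6}$ |
| coordinate axes | degree $d$ | Gauss–Seidel or Krawczyk | $d+1$ | $c_dn^{1/(2d+2)}$ |

Algorithm 5.1 attains the first and last rows within their own classes. For the other two rows, it attains the same order with the same budget, but spends that budget differently. We do not know whether a constant basis and a constant preconditioner can reach those orders on all smooth systems. For $m=2$ there is no such gap, since every row then has worst-case order $\sqrt n$.

In the worst case, then, an arbitrary constant change of basis is worth at most one degree of the preconditioner. So is replacing the Gauss–Seidel test by an exact test of regularity. No fixed budget removes the dependence on $n$, although the Euclidean argument of Section 2 needs only 100 steps on the same systems.

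Our examples are obtained probabilistically, and the constants are far from optimal, so the bounds say little about small $n$. They count steps, not the cost of computing ranges. They do not apply to tests which avoid a single entrywise enclosure over the step, such as tests based on spectral norm bounds.

## REFERENCES

1. Allgower, E. L., and Georg, K., "Numerical Continuation Methods: An Introduction," Springer, Berlin, 1990.
2. Basu, S., Pollack, R., and Roy, M.-F., *On the Betti numbers of sign conditions*, Proc. Amer. Math. Soc. **133** (2005), 965–974.
3. Duff, T., and Lee, K., *Certified homotopy tracking using the Krawczyk method*, Proc. ISSAC 2024; arXiv:2402.07053.
4. Forster, J., *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. **65** (2002), 612–625.
5. Gluskin, E. D., *Diameter of the Minkowski compactum is approximately equal to n*, Funct. Anal. Appl. **15** (1981), 57–58.
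6. Guillemot, A., and Lairez, P., *Validated numerics for algebraic path tracking*, Proc. ISSAC 2024; arXiv:2401.17973.
7. Kearfott, R. B., *An interval step control for continuation methods*, manuscript, University of Southwestern Louisiana.
8. Kearfott, R. B., and Xing, Z., *An interval step control for continuation methods*, SIAM J. Numer. Anal. **31** (1994), 892–914.
9. Ledoux, M., "The Concentration of Measure Phenomenon," Amer. Math. Soc., Providence, 2001.
10. Lee, K., *A priori bounds for certified Krawczyk homotopy tracking*, arXiv:2512.01355.
11. Lee, K., *A posteriori certification of homotopy paths*, arXiv:2612.45168.
12. Martin, B., Goldsztejn, A., Granvilliers, L., and Jermann, C., *Certified parallelotope continuation for one-manifolds*, SIAM J. Numer. Anal. **51** (2013), 3373–3401.
13. Neumaier, A., "Interval Methods for Systems of Equations," Cambridge University Press, Cambridge, 1990.
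14. Rump, S. M., *Almost sharp bounds for the componentwise distance to the nearest singular matrix*, Linear and Multilinear Algebra **42** (1997), 93–107.
15. Šidák, Z., *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc. **62** (1967), 626–633.
16. Skalna, I., and Hladík, M., *On preconditioning and solving an extended class of interval parametric linear systems*, Numer. Algorithms **87** (2021), 1535–1562.
17. Spielman, D. A., and Srivastava, N., *An elementary proof of the restricted invertibility theorem*, Israel J. Math. **190** (2012), 83–91.
18. Valiant, L. G., *Graph-theoretic arguments in low-level complexity*, in Lecture Notes in Computer Science 53, Springer, 1977, pp. 162–176.
19. Yomdin, Y., and Comte, G., "Tame Geometry with Application in Smooth Analysis," Lecture Notes in Mathematics 1834, Springer, 2004.
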